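\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\boldsymbol e}

\title{Relaxed Inner-Outer Iterations for M/G/1-Type Markov Chains:\\ Global Convergence Bounds Independent of Drift and Phase Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce relaxed inner-outer iterations for the minimal nonnegative solution $G$ of the matrix equation of an M/G/1-type Markov chain. The power series is divided by $z^m(z-\omega)^3$, and the quotient is frozen at the current approximation. Suppose that the underlying random walk is irreducible and that its jumps have a finite third moment. We prove that, for $\omega=1$ and $m$ large enough, the error after $k$ outer steps is at most $2^{1-k}$, from every substochastic starting matrix. The required $m$ depends only on the tail of the jumps and on a local overlap constant. The drift, the number of phases and their mixing time do not enter.

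A multiscale variant covers tails that are sums of a monotone part, a part with regular power decay and a part with bounded normalized variance. For such chains, with $q$ blocks of size $n$, it computes $G$ within $\varepsilon$ in $O((qn^2+n^3\log(T/\varepsilon))\log(1/\varepsilon))$ exact arithmetic operations, up to powers of $\log(qn)$. Here $T$ bounds the finite first passage times except with probability $\varepsilon/4$. The standard methods spend order $qn^3$ operations on a single step.
\end{abstract}

\section{Introduction}
A Markov chain is of M/G/1 type when its transition matrix has the shape
\[
\begin{bmatrix}
B_0&B_1&B_2&\cdots\\ A_{-1}&A_0&A_1&\cdots\\ &A_{-1}&A_0&\ddots\\ &&\ddots&\ddots
\end{bmatrix},
\]
with nonnegative $n\times n$ blocks. The block index is the \emph{level}, and the index within a block is the \emph{phase}. The main computational task for these chains is to find the minimal nonnegative solution $G$ of
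\begin{equation}\label{main}
X=A_{-1}+A_+(X)X,\qquad A_+(z)=\sum_{i\ge0}A_iz^i ,
\end{equation}
see \cite{Neuts,BLM}. When the series is finite, we let $q\ge1$ be such that $A_i=0$ for $i>q$.

Fixed point iterations for \eqref{main} can be slow for two reasons. The first is a drift close to zero. For recurrent chains this is cured by a stochastic starting matrix \cite{Meini,Guo} or by a shift \cite{HMR}. The second is a slowly mixing phase process, which gives $G$ further eigenvalues close to $1$. Neither remedy removes these.

Relaxation has been studied as an accelerator by Favati and Meini \cite{FM} and by Gemignani and Meini \cite{GM}. The latter paper, which is our starting point, proposes the relaxed staircase iteration
\begin{equation}\label{stair}
\left\{\begin{array}{l}
(I-A_0)Y_k=A_{-1}+\sum_{i\ge1}A_iX_k^{i+1},\\[2pt]
X_{k+1}=Y_k+\omega_{k+1}(I-A_0)^{-1}A_1(Y_k^2-X_k^2).
\end{array}\right.
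\end{equation}
It leaves two questions. One is whether some choice of the $\omega_k$ is efficient in general when $X_0$ is stochastic. The other is how to bring relaxation into the inner-outer iterations of Bini, Latouche and Meini \cite{family}, which solve a matrix equation of low degree at each step.

For the first question we find an obstruction. For every $k$ there is a chain on which no choice of $\omega_1,\dots,\omega_k$ halves all stochastic errors, to first order. For the second we propose a scheme that removes both causes of slow convergence. Perform the division
\begin{equation}\label{div}
A_+(z)=R(z)+Q(z)\,z^m(z-\omega)^3,\qquad \deg R\le m+2,
\end{equation}
and define $X_{k+1}$ as a suitable solution $Y$ of
\begin{equation}\label{poly}
Y=A_{-1}+\bigl(R(Y)+Q(X_k)\,Y^m(Y-\omega I)^3\bigr)Y .
\end{equation}
For $\omega=0$ this is the optimal embedding of \cite{family}. For $\omega=1$ the frozen equation has the same mass, and the same first two moments, as the original one. In both cases a step consists of one evaluation of a power series and one equation of degree $m+4$.

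Our first result is Theorem~\ref{thm:poly}. For an irreducible walk, $\omega=1$ and any substochastic $X_0$, it gives
\[
\|X_k-G\|_\infty\le 2\Bigl(\frac{756\,\sigma_m}{\kappa}\Bigr)^k,\qquad
\sigma_m=\Bigl\|\sum_{i\ge m+3}\binom{i-m}{3}A_i\Bigr\|_\infty ,
\]
as soon as the ratio in parentheses is at most $1/2$. The constant $\kappa>0$ measures the overlap between jumps of consecutive sizes. For example, one can use the least row sum of $\sum_i\min(A_i,A_{i+1})$ when it is positive. The same bound holds for positive recurrent, null recurrent and transient chains, for every $n$, and however weakly the phases are coupled. For $0\le\omega<1$ no such bound exists, even with two phases.

Our second result concerns long jumps. Under the tail condition [A2] of Section~\ref{sec:multi}, a rational version of \eqref{div} achieves the factor $1/2$ with an inner equation of order polylogarithmic in $q$ (Theorem~\ref{thm:multi}). The condition holds, for instance, whenever $A_1\ge A_2\ge\cdots$. Under [A2], the matrix $G$ can then be approximated in $qn^2+n^3$ exact arithmetic operations, up to logarithmic factors in the size, the accuracy and the first passage time (Theorem~\ref{thm:cost}). This is the cost of reading the data plus that of one quadratic equation. In comparison, with dense blocks and classical matrix arithmetic, one step of the usual fixed point iterations, of cyclic reduction \cite{BM}, of the Bernoulli-like method \cite{HMRS} or of the fast Newton iteration \cite{PTV} costs at least order $qn^3$.

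Several ingredients have precedents. Returning discarded mass through a parameter is the idea of relaxed incomplete factorizations \cite{AL}. Freezing a coefficient in an exact low-order equation recalls the quasi-diffusion method \cite{Goldin}. Lemma~\ref{lem:pot} uses the overlap behind Mineka's coupling \cite{Mineka}, and the inner solver follows the invariant subspace approach \cite{AS}. The convergence proofs of \cite{family,GM} rest on nonnegativity, which \eqref{poly} does not preserve. We replace it by a contraction estimate for the whole sequence of powers of $X_k$.

Section~\ref{sec:pre} contains the assumptions and two lemmas. Section~\ref{sec:low} examines the existing iterations. Global convergence is proved in Section~\ref{sec:conv}. The multiscale variant is constructed in Section~\ref{sec:multi}, and its cost is analyzed in Section~\ref{sec:cost}. Section~\ref{sec:end} lists what remains open.

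\section{Preliminaries and assumptions}\label{sec:pre}
Inequalities, minima and absolute values of matrices are entrywise. We write $\e$ for the vector of ones and $\|\cdot\|$ for the infinity norm. Put $A(z)=\sum_{i\ge-1}A_iz^i$, where $A_i\ge0$ and $A(1)\e\le\e$.

The \emph{walk} is the Markov chain on $\mathbb Z\times\{1,\dots,n\}$ that moves from $(\ell,a)$ to $(\ell+i,a')$ with probability $(A_i)_{aa'}$, and is killed with the remaining probability. For $\ell\ge0$, the entry $(G^\ell)_{aa'}$ is the probability that the walk started at $(\ell,a)$ reaches level $0$, and first does so in phase $a'$ \cite{Neuts}. We use the following assumption.
\begin{enumerate}
\item[A1.] Either $A(1)$ is stochastic and the walk is irreducible, or $\|A(1)\|<1$.
\end{enumerate}
Under [A1], either $G$ is stochastic or its spectral radius $\rho(G)$ is less than $1$. Indeed, if $\rho(G)=1$, then $G$ has a closed stochastic class. From its phases the level is almost surely unbounded below, and by irreducibility the same is true from every state.

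Let $\mathcal W$ be the algebra of Laurent series $F(z)=\sum_{i\in\mathbb Z}F_iz^i$, with matrix or scalar coefficients, such that $|F|:=\sum_i|F_i|$ is finite. Its norm is $\|F\|=\|\,|F|\,\|$. The subalgebra of power series is $\mathcal W_+$. For $F\in\mathcal W_+$ and a power bounded matrix $X$ we put $F(X)=\sum_iF_iX^i$. Then $(F\beta)(X)=F(X)\beta(X)$ whenever $\beta\in\mathcal W_+$ is scalar.

The algebra $\mathcal W$ acts on bounded sequences $f=(f_\ell)_{\ell\in\mathbb Z}$ of matrices by
\[
(Ff)_\ell=\sum_iF_if_{\ell+i}.
\]
This action respects products, and $\|Ff\|\le\|F\|\,\|f\|$, where $\|f\|=\sup_\ell\|f_\ell\|$.

We need the generating functions
\[
\Lambda(z)=\frac{I+A(z)}2,\qquad u_g(z)=\frac{1+z+\dots+z^{g-1}}g,\qquad \chi_c(z)=\frac1{1+c(1-z)} .
\]
They describe the lazy walk, which has the same matrix $G$, a uniform law, and the geometric law with mean $c$ and variance $c(1+c)$. Note that $1-\chi_c=c(1-z)\chi_c$.

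\begin{definition}\label{def:spread}
Let $g\ge2$ and $t\ge1$ be integers, and set
\[
W(z)=\sum_i\min\bigl((\Lambda^t)_i,\dots,(\Lambda^t)_{i+g-1}\bigr)z^i .
\]
A vector $\nu$ with $0\le\nu\le\frac2tW(1)\e$ is called a \emph{spreading rate at scale $g$}, obtained in $t$ steps.
\end{definition}

Taking $t=1$, we see that
\begin{equation}\label{nug}
\nu_g=\sum_i\min(A_i,\dots,A_{i+g-1})\,\e
\end{equation}
is a spreading rate at scale $g$. Likewise, the diagonal of $A_{-1}+A_1$ is a spreading rate at scale $2$. An irreducible walk always has a positive spreading rate at scale $2$, because $(\Lambda^t)_0$ and $(\Lambda^t)_1$ have positive diagonals for large $t$.

The next lemma bounds the inverse of $I-A(z)$ on multiples of a scalar series $\beta$, with no reference to the drift or to the mixing of the phases.

\begin{lemma}\label{lem:pot}
Let $\nu$ be a spreading rate at scale $g$. Let $\beta\in\mathcal W$ be scalar, and let $F\in\mathcal W$ satisfy $|F|\e\le\delta\nu$. Then
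\[
\frac12\sum_{s\ge0}|\Lambda^s\beta F|\,\e\le\delta\sum_{r\ge0}\|\beta u_g^r\|\;\e .
\]
\end{lemma}
\begin{proof}
By the definition of $W$, we have $\Lambda^t=\Lambda'+u_gW$, where $\Lambda'$ has nonnegative coefficients. Since $u_g$ is scalar,
\[
\Lambda^{tk}=\sum_r u_g^rZ_{k,r},
\]
where $Z_{k,r}$ is the sum of the words of length $k$ in $\Lambda'$ and $W$ that contain $W$ exactly $r$ times.

From $W(1)\e\le(I-\Lambda'(1))\e$ it follows that $J=\sum_{k\ge0}\Lambda'(1)^kW(1)$ is substochastic. Moreover, $\sum_kZ_{k,r}(1)W(1)=J^{r+1}$. Therefore
\[
\sum_k|\Lambda^{tk}\beta F|\e\le\sum_r\|\beta u_g^r\|\sum_kZ_{k,r}(1)\,|F|\e\le\frac{2\delta}t\sum_r\|\beta u_g^r\|\,\e .
\]
To conclude, multiply by the substochastic matrices $\Lambda(1)^j$, $0\le j<t$, and add.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $2\le g\le h$ be powers of two. Then
\[
\sum_{r\ge0}\|(1-z)^3u_2^r\|\le63,\qquad \sum_{r\ge0}\|(1-\chi_h)^3u_g^r\|\le288\,(h/g)^2 .
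\]
\end{lemma}
\begin{proof}
Since $\|u_g\|=1$, every scalar $\beta\in\mathcal W$ satisfies
\[
\sum_{r\ge0}\|\beta^3u_g^r\|\le3\sum_{j\ge0}\|\beta u_g^j\|^3 .
\]
The binomial law is unimodal, so
\[
\|(1-z)u_2^j\|=2^{1-j}\binom j{\lfloor j/2\rfloor}\le \frac2{\sqrt{j+1}} .
\]
Thus the first sum is at most $24\sum_{i\ge1}i^{-3/2}<63$.

Next, $u_g(z)=u_2(z^{g/2})u_{g/2}(z)$ and $(1-z)u_{g/2}=\frac2g(1-z^{g/2})$. Hence $\|(1-z)u_g^j\|\le4/(g\sqrt{j+1})$ for $j\ge1$. With $c=h/g$ we obtain
\[
\|(1-\chi_h)u_g^j\|\le\min\bigl(2,\;4c/\sqrt{j+1}\bigr),\qquad j\ge0 .
\]
The cubes of the first $4c^2$ bounds sum to at most $32c^2$, and the remaining cubes to at most $64c^2$.
\end{proof}

\section{Slowly mixing phases and the existing iterations}\label{sec:low}
Fix $q\ge2$ and a probability law $p_{-1},\dots,p_q$ with mean zero, with $p_0=0$ and all other $p_i$ positive. Put $\varphi(z)=\sum_ip_iz^{i+1}$, and consider the chains
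\begin{equation}\label{example}
A_i=p_iS,\qquad S\text{ symmetric, positive and stochastic.}
\end{equation}
They satisfy [A1]. The moments $\sigma_m$ and the spreading rate $\min(p_1,p_2)\e$ at scale $2$ do not depend on $S$.

Here $G$ is the expectation of $S^\tau$, where $\tau$ is the first passage time of the scalar walk. Let $x$ be a unit eigenvector of $S$ with eigenvalue $\mu\in(0,1)$. Then $Gx=\lambda x$, where $\lambda$ is the only root of $\lambda=\mu\varphi(\lambda)$ in $[0,1]$. Every $\lambda\in(0,1)$ occurs in this way, with $\mu=\lambda/\varphi(\lambda)$, already for $n=2$.

The matrices $G+(y-\lambda)xx^T$ are stochastic for $y$ near $\lambda$. On this line each iteration below reduces to a scalar recurrence for $y$; for the implicit ones we take the branch through $G$. We call the derivative of the recurrence at $y=\lambda$ the \emph{factor of the mode} $\lambda$.

\begin{proposition}\label{prop:low}
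For the chains \eqref{example} the following hold.
\begin{enumerate}
\item[(i)] Let $m+3<q$. As $\lambda\to1$, the factor of iteration \eqref{poly} tends to $1$ if $0\le\omega<1$, and to $0$ if $\omega=1$.
\item[(ii)] For all $k\ge1$ and $0<\gamma<1$ there is a matrix $S$, of size $2k(q+1)+2$, with this property: for all real $\omega_1,\dots,\omega_k$, the composition of the $k$ steps \eqref{stair} has a mode whose factor is at least $\gamma$ in modulus.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Write $Q(z)=Q_0(z)S$ and $\beta(z)=z^m(z-\omega)^3$. The recurrence is
\[
y_+=\mu\bigl[\varphi(y_+)+(Q_0(y)-Q_0(y_+))\beta(y_+)y_+\bigr],
\]
and its factor is
\[
\frac{c}{1-\mu\varphi'(\lambda)+c},\qquad c=\mu\lambda\,Q_0'(\lambda)\beta(\lambda).
\]
As $\lambda\to1$ we have $1-\mu\varphi'(\lambda)\sim\varphi''(1)(1-\lambda)$. The polynomial $Q_0$ is nonconstant and has nonnegative coefficients. Thus $c$ has a positive limit if $\omega<1$, whereas $c=O((1-\lambda)^3)$ if $\omega=1$.

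(ii) The factor of step $j$ is
\[
\mu\varphi'(\lambda)+2\omega_j\mu p_1\lambda\,(\mu\varphi'(\lambda)-1).
\]
Substituting $\mu=\lambda/\varphi(\lambda)$, the product of the $k$ factors becomes $\pi(\lambda)/\varphi(\lambda)^{2k}$. Here $\pi$ is a polynomial of degree at most $d=2k(q+1)$, and $\pi(1)=1$.

Choose $d+1$ distinct nodes $\lambda_i\in(0,1)$ whose Lagrange basis polynomials $l_i$ satisfy $\sum_i|l_i(1)|\le1/\gamma$. For this it suffices to fix $d$ nodes and let the last one approach $1$. Then $\max_i|\pi(\lambda_i)|\ge\gamma$ for every choice of the parameters, and $\varphi(\lambda_i)\le1$.

It remains to construct $S$. Let $n=d+2$, and arrange the numbers $\lambda_i/\varphi(\lambda_i)$ as $\mu_1\le\dots\le\mu_{n-1}$. Put $\mu_0=0$ and $\mu_n=1$. Let $\Pi_j$ be the orthogonal projector that averages the first $j$ coordinates and leaves the others fixed. These projectors are nested, so $S=\sum_{j=1}^n(\mu_j-\mu_{j-1})\Pi_j$ has eigenvalues $\mu_1,\dots,\mu_n$. It is symmetric, positive and stochastic.
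\end{proof}

Part (ii) is a statement to first order in the initial error. In that sense it excludes a uniformly efficient choice of the parameters in \eqref{stair}, even one made with full knowledge of the chain.

\section{Global convergence of the relaxed iteration}\label{sec:conv}
We treat a general splitting with finitely many terms,
\begin{equation}\label{split}
A_+=R+\sum_jQ_j\beta_j,\qquad R,Q_j,\beta_j\in\mathcal W_+,\quad \beta_j\text{ scalar}.
\end{equation}
For a power bounded matrix $X$, the \emph{inner equation} is
\begin{equation}\label{inner}
Y=A_{-1}+\Bigl(R(Y)+\sum_jQ_j(X)\beta_j(Y)\Bigr)Y .
\end{equation}
We define $X_{k+1}$ as its power bounded solution of minimal spectral radius, for $X=X_k$. Errors are measured by
\[
\Delta(X)=\sup_{\ell\ge0}\|X^\ell-G^\ell\|\ \ge\ \|X-G\| .
\]

\begin{theorem}\label{thm:gen}
Assume [A1]. Suppose that $|Q_j|\e\le\delta_j\nu^{(j)}$, where $\nu^{(j)}$ is a spreading rate at scale $g_j$, and that
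\[
\theta:=\sum_j\delta_j\sum_{r\ge0}\|\beta_ju_{g_j}^r\|\le\frac1{24}.
\]
If $\Delta(X)\le2$, then \eqref{inner} has a unique power bounded solution $Y$ of minimal spectral radius, and
\[
\Delta(Y)\le12\,\theta\,\Delta(X).
\]
In particular, for every substochastic $X_0$ the iteration is well defined and $\Delta(X_k)\le2(12\theta)^k$.
\end{theorem}
\begin{proof}
For a matrix $Z$, let $\widehat Z$ be the sequence $(Z^\ell)_{\ell\ge0}$. Sequences are extended by zero to negative indices when needed. Put
\[
N(z)=\sum_j\beta_j(z)\bigl(Q_j(X)-Q_j(z)\bigr)\in\mathcal W_+ .
\]
For power bounded $Z$ and $\ell\ge1$ we have
\begin{equation}\label{NZ}
(N\widehat Z)_\ell=\sum_j\bigl(Q_j(X)-Q_j(Z)\bigr)\beta_j(Z)Z^\ell .
\end{equation}
Hence $Z$ solves \eqref{inner} if and only if $((I-A)\widehat Z)_\ell=(N\widehat Z)_\ell$ for all $\ell\ge1$.

Since $\|X^\ell\|\le3$, we have $|Q_j(X)-Q_j(z)|\e\le4\delta_j\nu^{(j)}$. By Lemma~\ref{lem:pot}, the series $w=\frac12\sum_{s\ge0}\Lambda^sN$ converges absolutely in $\mathcal W$, and
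\begin{equation}\label{w}
(I-A)w=N,\qquad\|w\|\le4\theta .
\end{equation}
For a bounded sequence $f$ define
\[
(\mathcal Kf)_\ell=(wf)_\ell-G^\ell(wf)_0,\qquad \ell\ge0 .
\]
Then $\|\mathcal K\|\le8\theta\le1/3$.

\emph{Step 1. If $(Nf)_\ell=0$ for all $\ell\ge1$, then $\mathcal Kf=0$.}
For $0<\xi<1$ let $y=\frac12\sum_s\xi^s\Lambda^sNf$. This sequence is bounded and satisfies $y_\ell=\xi(\Lambda y)_\ell$ for $\ell\ge1$. Stopping the lazy walk at level $0$ gives $y_\ell=G_{\ell,\xi}\,y_0$. Here $G_{\ell,\xi}$ is the first passage matrix from level $\ell$ to level $0$, with a path of $s$ steps weighted by $\xi^s$. As $\xi\uparrow1$ we have $y\to wf$ and $G_{\ell,\xi}\to G^\ell$. This proves the claim.

Because $N$ has no negative powers, it follows that $\mathcal Kf$ depends only on $(f_\ell)_{\ell\ge1}$. We may therefore regard $\mathcal K$ as an operator on bounded sequences indexed by $\ell\ge0$.

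\emph{Step 2. Existence.}
Let $f$ be the unique bounded solution of
\begin{equation}\label{fix}
f=\widehat G+\mathcal Kf .
\end{equation}
Then $f_0=I$. The shifted sequence $f'_\ell=f_{\ell+1}$ satisfies
\[
f'_\ell-G^\ell f_1=(wf)_{\ell+1}-G^\ell(wf)_1=(\mathcal Kf')_\ell ,\qquad\ell\ge0 .
\]
Thus $f'=\widehat Gf_1+\mathcal Kf'$. The sequence $(f_\ell f_1)_\ell$ solves the same equation, so $f_{\ell+1}=f_\ell f_1$. Hence $f=\widehat Y$ with $Y=f_1$.

Now apply $I-A$ to \eqref{fix} at the indices $\ell\ge1$. The terms containing $G^\ell$ vanish by \eqref{main}, and \eqref{w} gives $((I-A)f)_\ell=(Nf)_\ell$. So $Y$ solves \eqref{inner}.

\emph{Step 3. Uniqueness.}
Let $Z$ be a power bounded solution of \eqref{inner}. Then $y=\widehat Z-w\widehat Z$ is bounded, and $y_\ell=(Ay)_\ell$ for $\ell\ge1$. If $y_\ell=G^\ell y_0$ for all $\ell\ge0$, then $\widehat Z$ solves \eqref{fix}, and so $Z=Y$.

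When $G$ is stochastic, the walk reaches level $0$ almost surely. Optional stopping then gives $y_\ell=G^\ell y_0$.

When $\rho(G)<1$, we have $\rho(Y)<1$, because $\mathcal K$ preserves the sequences that tend to zero. It is therefore enough to consider $\rho(Z)<1$. In that case $y_\ell-G^\ell y_0$ is harmonic for the walk at levels $\ell\ge1$, vanishes at level $0$, and tends to zero. If some column of it were nonzero, its maximal modulus would be attained on a finite set of states from which the walk can neither exit nor be killed. This contradicts [A1].

\emph{Step 4. Contraction.}
By \eqref{NZ} and Step~1, $\mathcal K\widehat X=0$. Therefore
\[
\widehat Y-\widehat G=\mathcal K(\widehat Y-\widehat X),
\]
which gives $\Delta(Y)\le8\theta(\Delta(Y)+\Delta(X))$. Since $8\theta/(1-8\theta)\le12\theta$, the estimate follows. Finally, a substochastic $X_0$ has $\Delta(X_0)\le2$.
\end{proof}

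\begin{theorem}\label{thm:poly}
Assume [A1], and let $\kappa\e$, with $\kappa>0$, be a spreading rate at scale $2$. Let $m\ge0$ satisfy $756\,\sigma_m/\kappa\le1/2$. Then, for $\omega=1$ and every substochastic $X_0$, iteration \eqref{poly} is well defined and
\[
\sup_{\ell\ge0}\|X_k^\ell-G^\ell\|\le2\Bigl(\frac{756\,\sigma_m}\kappa\Bigr)^k,\qquad k\ge0 .
\]
Such $\kappa$ and $m$ exist whenever the walk is irreducible and $\sum_ii^3A_i$ converges.
\end{theorem}
\begin{proof}
For $i\ge m+3$, the quotient of $z^i$ by $z^m(z-1)^3$ is
\[
\sum_{j=0}^{i-m-3}\binom{i-m-1-j}2z^j .
\]
Its coefficients sum to $\binom{i-m}3$. Hence $|Q|\e\le\sigma_m\e$, and Lemma~\ref{lem:sum} gives $\theta\le63\,\sigma_m/\kappa$. Now apply Theorem~\ref{thm:gen}. The last assertion holds because an irreducible walk has a positive spreading rate, and $\sigma_m\to0$ when the third moment is finite.
\end{proof}

\begin{remark}
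The iterates need not be nonnegative or monotone. In the transient case they converge to the minimal solution $G$ even when $X_0$ is stochastic.
\end{remark}

\section{A multiscale variant}\label{sec:multi}
For a slowly decaying tail, Theorem~\ref{thm:poly} may require $m$ close to $q$. We avoid this by using a different divisor for each dyadic range of jumps. Let $K\ge1$ and $0<\alpha\le1$ be constants.
\begin{enumerate}
\item[A2.] We have $A_i=0$ for $i>q$. For $i\ge K$ there is a decomposition $A_i=A_i^{(1)}+A_i^{(2)}+A_i^{(3)}$ into nonnegative matrices such that
\begin{enumerate}
\item[(1)] $A^{(1)}_{i+1}\le A^{(1)}_i$ for $i\ge K$;
\item[(2)] $A^{(2)}_j\le K(i/j)^{1+\alpha}A^{(2)}_i$ for $j\ge i\ge K$;
\item[(3)] $\sum_{i\ge K}i^2A^{(3)}_i\e\le K\nu$, where $\nu$ is a spreading rate at scale $2$ obtained in at most $K$ steps.
\end{enumerate}
\end{enumerate}
Any of the three parts may vanish. The first is subject to no moment bound, and the other two may be irregular in $i$. The assumption has content because $K$ and $\alpha$ are held fixed as $q$ and $n$ grow. It then excludes, for example, an isolated jump of size $q$ with probability of order $1/q$. The algorithm does not need to know the decomposition.

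Let $M\ge8$ be a power of two, and put $L=M^8$. For a power of two $H\ge L$ set
\[
h=H/M,\qquad b=H/L,\qquad \beta_H=(1-\chi_h)^3 .
\]
For a matrix polynomial $P$ let $\var P=\sum_{j\ge1}|P_{j-1}-P_j|$.

\begin{lemma}\label{lem:div}
There is an explicit linear map $P\mapsto Q\in\mathcal W_+$, defined on matrix polynomials of degree less than $H$, such that
\[
|Q|\le8\min\bigl(|P|,\;h\var P\bigr),
\]
and such that $P-Q\beta_H$ is a combination, with matrix coefficients, of the functions $\chi_b^l\chi_h^r$, where $0\le l\le L$ and $0\le r\le3$.
\end{lemma}
\begin{proof}
Define $\mathcal TP=(P(1)-P)/(1-z)$ and $DP=P-\mathcal TP/h$. Both have degree less than $H$. From $1-\chi_h=h(1-z)\chi_h$ we get $P=P(1)\chi_h+(1-\chi_h)DP$. Applying this three times gives
\begin{equation}\label{D3}
P=\chi_h\sum_{r=0}^2(1-\chi_h)^r(D^rP)(1)+\beta_HD^3P .
\end{equation}

Next we define a rational approximation of a polynomial $F$ of degree less than $H$. With $c_j=F_{j-1}-F_j$ we have $F=\sum_{j=1}^Hc_j(1-z^j)/(1-z)$. Put
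\[
\mathcal SF=\sum_{j=1}^Hc_j\frac{1-\chi_b^{\lfloor j/b\rfloor}}{1-z}=b\sum_{l=1}^LF_{lb-1}\,\chi_b^l .
\]
Let $Z$ be a random variable with generating function $\chi_b^{\lfloor j/b\rfloor}$. The norm of $(z^j-\chi_b^{\lfloor j/b\rfloor})/(1-z)$ equals the expectation of $|Z-j|$. The mean of $Z$ is within $b$ of $j$, and its variance is at most $2Lb^2$. Consequently
\begin{equation}\label{SF}
|F-\mathcal SF|\le3b\sqrt L\,\var F=3HM^{-4}\var F .
\end{equation}

Let $\bar P$ be obtained by averaging the coefficients of $P$ over each group of indices $\{kh,\dots,kh+h-1\}$. We set
\begin{equation}\label{Qdef}
F=D^3P-P+\bar P,\qquad Q=D^3P-\mathcal SF .
\end{equation}
By \eqref{D3}, the difference $P-Q\beta_H$ has the required form.

To estimate $Q$, note that $\var\mathcal TP\le|P|$, that $|\mathcal TP|\le H|P|$, and that $\var\bar P\le2|P|/h$. Expanding $D^3$, we find
\[
\var F\le(3+3M+M^2+2)\,|P|/h\le2M^3|P|/H .
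\]
Since $Q=(P-\bar P)+(F-\mathcal SF)$, inequality \eqref{SF} yields
\[
|Q|\le|P-\bar P|+6|P|/M .
\]
Finally, $|P-\bar P|\le\min(2|P|,h\var P)$. Also $|P|/M\le h\var P$, because $|P_j|\le\var P$ for every $j$.
\end{proof}

For each power of two $H$ with $L\le H\le2q$, let $Q_H$ be the image under this map of
\[
P_H=\sum_{H/2\le i<H}A_iz^i .
\]
The \emph{multiscale splitting} is $A_+=R+\sum_HQ_H\beta_H$. Its inner equation has the form
\begin{equation}\label{rat}
Y=A_{-1}+\sum_{i=0}^{d-1}C_i\,\phi_i(Y)\,Y .
\end{equation}
The scalar functions $\phi_i$ are the powers $z^j$ with $0\le j<L/2$, together with the functions of Lemma~\ref{lem:div} for each $H$. Thus the \emph{order} $d$ is at most $5L\log_2(2q)$.

\begin{theorem}\label{thm:multi}
Assume [A1] and [A2]. There is a choice of $M$, depending only on $K$, $\alpha$ and $q$, for which
\[
d=O\bigl((\log2q)^{1+8/\alpha}\bigr)
\]
and the conclusions of Theorem~\ref{thm:gen} hold for the multiscale splitting with $\theta\le1/24$. In particular, $\|X_k-G\|\le2^{1-k}$ for every substochastic $X_0$. The implied constant depends only on $K$ and $\alpha$.
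\end{theorem}
\begin{proof}
Take $M\ge\max(8,K)$, so that $h\ge K$. Split $P_H$ into the three parts given by [A2]. By linearity, $Q_H$ splits accordingly. Treating its three parts as separate terms of \eqref{split} does not change the iteration. We estimate each part, using the rates \eqref{nug}.

(1) We have $\var P_H^{(1)}=2A^{(1)}_{H/2}$. At least $H/8$ windows of $h$ consecutive indices lie in $[H/4,H/2)$, and there $A_i\ge A^{(1)}_{H/2}$. Hence
\[
h\,(\var P_H^{(1)})\,\e\le\frac{16}M\,\nu_h .
\]

(2) Let $U=\min_{h\le i<3h}A_i^{(2)}$. Then $\nu_h\ge hU\e$. For $j\ge H/2$ we have $A^{(2)}_j\le K(6/M)^{1+\alpha}U$. Hence
\[
|P^{(2)}_H|\e\le3K(6/M)^\alpha\,\nu_h .
\]

(3) The second moment bound gives
\[
|P^{(3)}_H|\e\le\frac{4K}{H^2}\,\nu=\frac K{M^2}\Bigl(\frac2h\Bigr)^2\nu .
\]

Apply Lemmas~\ref{lem:div} and~\ref{lem:sum}, with $g=h$ for the first two parts and $g=2$ for the third. Summing over $H$, we obtain
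\[
\theta\le8\cdot288\,\Bigl(\frac{16}M+3K\Bigl(\frac6M\Bigr)^\alpha+\frac K{M^2}\Bigr)\log_2(2q).
\]
This is at most $1/24$ for a power of two $M=O((\log2q)^{1/\alpha})$.
\end{proof}

\section{Efficiency analysis}\label{sec:cost}
We count exact arithmetic operations and comparisons on real numbers. The constants $K$ and $\alpha$ are given. Let $\tau$ be the time at which the walk first moves one level below its starting level.

\begin{theorem}\label{thm:cost}
Assume [A2], and let $0<\varepsilon\le1/2$ and $T\ge1$ be given. One can compute, in
\[
O\Bigl(\bigl(qn^2+n^3\log(T/\varepsilon)\bigr)\,\log(1/\varepsilon)\,(\log2qn)^c\Bigr)
\]
operations, a matrix $X$ whose residual in \eqref{main} has norm at most $2\varepsilon$. If $\Pr(T<\tau<\infty)\le\varepsilon/4$ for every initial phase, then also $\|X-G\|\le\varepsilon$. The exponent $c$ and the implied constant depend only on $K$ and $\alpha$.
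\end{theorem}
\begin{proof}
\emph{Step 1. Damping.}
Put $s=\min(\varepsilon/(4T),1/(2K))$, and let $G_s$ be the minimal nonnegative solution for the blocks $(1-s)A_i$. In $G_s$ each first passage path has the extra weight $(1-s)^\tau$. Under the condition on $T$ we therefore have
\[
\|G-G_s\|\le sT+\varepsilon/4\le\varepsilon/2 .
\]
We shall compute $X$ with $\sup_\ell\|X^\ell-G_s^\ell\|\le\varepsilon/2$. This gives the error bound. For any $T$, it also gives a residual of norm at most $\varepsilon+s$.

The damped blocks satisfy [A1]. They satisfy [A2] with $2K$ in place of $K$, since $(1-s)^t\ge1/2$ for $t\le K$. From now on $A$, $\Delta$ and the multiscale splitting refer to the damped blocks. We call a quantity \emph{moderate} if it is bounded by a fixed power of $2qn/s$.

\emph{Step 2. Inexact inner solutions.}
Start from $X_0=0$, for which $\Delta(X_0)\le1$. Suppose that $\Delta(X_k)\le1$, and let $Y$ be the exact solution of the inner equation. Then $\Delta(Y)\le1/2$. Hence $\|Y^\ell\|\le3/2$ for all $\ell$, and $\|Y^\ell\|\le3/4$ for $\ell=\lceil2/s\rceil$. It follows that $\sum_\ell\|Y^\ell\|\le18/s$.

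Let $X_{k+1}$ be any matrix within $\eta=s\varepsilon/288$ of $Y$. From
\[
X_{k+1}^\ell-Y^\ell=\sum_{j=0}^{\ell-1}Y^j(X_{k+1}-Y)X_{k+1}^{\ell-1-j}
\]
we obtain, by induction on $\ell$, that $\|X_{k+1}^\ell\|\le2$ and $\|X_{k+1}^\ell-Y^\ell\|\le\varepsilon/8$. Therefore
\[
\Delta(X_{k+1})\le\Delta(X_k)/2+\varepsilon/8\le1 ,
\]
and $\lceil\log_2(4/\varepsilon)\rceil$ outer steps suffice.

\emph{Step 3. Forming the inner equation.}
The coefficients in \eqref{D3} and \eqref{Qdef} are found once, by partial sums, in $O((q+d)n^2)$ operations. At each outer step we need the matrices $Q_H(X)$ for $X=X_k$. The term $(\mathcal SF)(X)$ costs $O(Ln^3)$.

It remains to evaluate at $X$ a matrix polynomial $P$ of degree less than $2q$. This is trivial for $X_0=0$. In the later steps we use a Krylov basis, in the spirit of \cite{Gies}.

We first arrange that $X$ has a known cyclic vector. Compute an approximation of $Y$ within $\eta/2$, and reduce it to upper Hessenberg form by Gaussian similarities. Replace the zero subdiagonal entries by a nonzero number so small that the approximation changes by at most $\eta/2$. The result is our iterate $X$, and the first column $v$ of the similarity is cyclic for it. This costs $O(n^3)$.

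Now compute $x_j=X^jv$ for $j<2q+n$, in $O((q+n)n^2)$ operations. The vectors
\[
P(X)x_j=\sum_iP_i\,x_{i+j},\qquad 0\le j<n,
\]
are given by $n^2$ scalar convolutions of length $O(q+n)$. Multiplication by $[x_0,\dots,x_{n-1}]^{-1}$ then yields $P(X)$. With fast polynomial multiplication, the total is $O((qn^2+n^3)\log^2(q+n))$ operations for each $H$.

\emph{Step 4. Linearizing the inner equation.}
Order the functions in \eqref{rat} so that $\phi_0=1$, $\phi_1=z$, and each $\phi_i$ with $i\ge1$ is $z\phi_{i'}$ or $\chi_a\phi_{i'}$, for some $i'<i$ and $1\le a\le2q$. Define a pencil $\mathcal P(z)=z\mathcal E-\mathcal F$ of size $nd$ by its action on $(y_0,\dots,y_{d-1})$. Block row $0$ is
\[
zy_0-A_{-1}y_0-z\sum_iC_iy_i .
\]
Block row $i$ is $y_i-zy_{i'}$ or $(1+a(1-z))y_i-y_{i'}$, according to the case. The norms of $\mathcal E$ and $\mathcal F$ are moderate, by \eqref{D3} and \eqref{Qdef}.

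For $|z|\le1$, the rows $i\ge1$ can be eliminated by forward substitution, with pivots of modulus at least $1$ and multipliers of modulus at most $1$. On the unit circle, by \eqref{w}, the Schur complement equals
\[
z\,(I-A(z)-N(z))=z\,(I-A(z))(I-w(z)).
\]
There $\|A(z)\|\le1-s$ and $\|w(z)\|\le1/6$. Two facts follow. First, $\|\mathcal P(z)^{-1}\|$ is moderate on the unit circle. Second, by the argument principle, $\mathcal P$ has exactly $n$ eigenvalues in the open unit disk.

Let $V$ be the block column with blocks $\phi_i(Y)$. It has rank $n$ and moderate norm, and $\mathcal EVY=\mathcal FV$. Since $\rho(Y)<1$, the spectral projector for the unit disk is $\Pi=VU$, with $UV=I$. Its first two block rows are $\Pi_0=U$ and $\Pi_1=YU$. Hence
\begin{equation}\label{recover}
Y=\Pi_1\Pi_0^T(\Pi_0\Pi_0^T)^{-1}.
\end{equation}
The norm of $\Pi$ is moderate, and the least singular value of $U$ is at least $1/\|V\|_2$. So \eqref{recover} gives $Y$ within $\eta/2$ once $\Pi$ is known within $\eta$ divided by a moderate quantity.

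\emph{Step 5. Computing the projector.}
We use the matrix sign iteration \cite[Chapter~5]{Higham},
\[
Z_0=(\mathcal E-\mathcal F)^{-1}(\mathcal E+\mathcal F),\qquad Z_{r+1}=\tfrac12(Z_r+Z_r^{-1}).
\]
It is well defined, because $Z_0$ has no eigenvalue on the imaginary axis. For a scalar $Z_0=(1+\lambda)/(1-\lambda)$ one has $(1+Z_r)/2=1/(1-\lambda^{2^r})$. This is the average of $\zeta/(\zeta-\lambda)$ over the $2^r$-th roots of unity $\zeta$. The same identity of rational functions, applied to the matrix $Z_0$, reads
\[
\frac{I+Z_r}2=2^{-r}\sum_{\zeta^{2^r}=1}\zeta\,\mathcal P(\zeta)^{-1}\mathcal E .
\]
The right side is the trapezoidal rule for $\Pi=\frac1{2\pi\mathrm i}\oint_{|z|=1}\mathcal P(z)^{-1}\mathcal E\,dz$.

By a Neumann series, there is a moderate $\gamma$ such that $z\mathcal P(z)^{-1}\mathcal E$ is analytic and bounded by $\gamma$ on the annulus $|\log|z||\le1/\gamma$. Its $j$-th Laurent coefficient is then at most $\gamma\exp(-|j|/\gamma)$ in norm. The quadrature error is the sum of the coefficients whose index is a nonzero multiple of $2^r$. Thus $r=O(\log(2qn/(s\varepsilon)))$ steps suffice, and each costs $O(d^3n^3)$.

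By Theorem~\ref{thm:multi}, $d$ and $L$ are polylogarithmic in $q$. Adding the costs of Steps 3--5 over the outer steps proves the theorem.
\end{proof}

\begin{remark}
A suitable finite $T$ always exists. For a positive recurrent chain one may take $4/\varepsilon$ times the largest mean first passage time. When $q\ge n$ and $T/\varepsilon$ is polynomial in $qn$, the cost is linear in the size $qn^2$ of the data, up to logarithmic factors.
\end{remark}

\section{Conclusion and future work}\label{sec:end}
Moving three zeros of the divisor from $0$ to $1$ changes the behavior of the inner-outer iteration. Under the hypotheses of Theorem~\ref{thm:poly} it becomes a global contraction, with a factor controlled by local properties of the jumps. Under [A2], a multiscale form of the same idea replaces the product $qn^3$ in the cost by the sum $qn^2+n^3$, up to logarithmic factors.

We have not optimized the constants, and we report no numerical experiments. The constants in Theorems~\ref{thm:multi} and~\ref{thm:cost} are very large, so these two results are asymptotic. Theorem~\ref{thm:cost} makes no claim about rounding errors, and the Krylov basis in its proof can be ill conditioned. It remains open to find a stable implementation, to decide whether a double zero at $1$ suffices for global convergence, and to reach the same cost without [A2].

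\end{document}
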